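# A polynomial-time approach to nonconvex bilevel programming with few quadratic constraints and few linking variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study bilevel programs in which the leader reaches the lower level only through $m$ linking variables and the data are quadratic in all other variables. Each follower is involved in at most $k$ inequalities, counting bounding balls and sign constraints. The number of variables is unrestricted, and no convexity or constraint qualification is assumed. For one follower, we compute the optimal value exactly in time $L^{O(km)}$, where $L$ is the input length. For any number of independent followers whose contributions to the leader's cost add up, we find in time $(L+\log(1/\varepsilon))^{O(km)}$ a decision that is $\varepsilon$-optimal against exactly optimal responses. The problem is NP-hard if either parameter is unbounded, and under the Exponential Time Hypothesis the order $km$ of the exponent is best possible.

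**Keywords** Bilevel nonlinear programming · Nonconvex follower · Quadratic constraints · Value function · Rational approximation · Polynomial-time algorithm

**AMS subject classification** 90C26 · 90C20 · 90C60 · 14P10

## 1 Introduction

A central authority often steers much larger subordinate systems through a handful of quantities, such as budgets, quotas or tariffs. Once these are announced, each subordinate unit (follower) solves a problem of its own, which may have many variables and need not be convex. The authority (leader) anticipates the answers and seeks the announcement that serves it best. One would like the difficulty of solving such a bilevel program globally to be confined to the small space of the announced quantities.

For linear data the possibilities are well understood. The problem is NP-hard [14]. It becomes polynomial when the follower has a fixed number of variables [11] or of constraints [16]; see [9] for parameterized refinements. Having few linking variables is not enough, since the problem remains NP-complete with a single leader variable [21].

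Much less is known for nonconvex followers. Polynomial bilevel programming is $\Sigma_2^p$-hard [8]. Global methods such as [17, 19] have no polynomial bound. They also accept nearly optimal responses, which may be very far from the true ones [5]. Quantifier elimination is polynomial when the total number of variables is fixed [4, 20]. At a single level, a fixed number of nonconvex quadratic constraints can be handled in any dimension, by results of Barvinok [2], Grigoriev and Pasechnik [12] and Bienstock [6]. Those results concern the existence of a point. In a bilevel program, an unknown response must in addition be compared with all its competitors.

Our starting point is the work of Tuy, Migdalas and Hoai-Phuong [22]. When the follower sees the leader only through a vector $u\in\mathbb R^m$, they express the problem by two value functions $\theta(u)$ and $f(u,t)$, and search the resulting space of dimension $m+1$. They evaluate these functions point by point and study convergence under a continuity assumption, without a complexity bound.

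We show that for quadratic data with few constraints both functions can be computed in their entirety. Consider bounded problems with at most $k$ inequalities per follower, as specified in Sect. 3.

- With one follower, the optimal value can be computed exactly in time $L^{O(km)}$ (Theorem 1).
- With any number of independent followers and an additive leader's cost, an exactly feasible, $\varepsilon$-optimal decision can be found in time $(L+\log(1/\varepsilon))^{O(km)}$ (Theorem 2).
- Under the Exponential Time Hypothesis, every algorithm needs an exponent of order $km$ (Theorem 3).

The single-level bound is $L^{O(k)}$. Thus the second level multiplies the exponent, up to a constant, by the dimension identified in [22].

Two reductions are needed. The first replaces all the quadratic variables by three scalar ones. It combines the deformation argument of [12] with the univariate representations of [4, 20]. Parametric quadratic systems and reductions to few variables also appear in [3, 15]. The second reduction deals with the leader's total cost, which may have exponential algebraic degree. We replace its terms by rational functions of degree polynomial in $\log(1/\varepsilon)$, in the spirit of Newman's approximation of $|x|$ [18]. The scheme of Vigneron [23] for sums of algebraic functions is polynomial in $1/\varepsilon$ and requires terms of constant complexity. The parametrizations of [7] give related polynomial bounds, but in coordinates that depend on the function, whereas our terms must be added in common coordinates.

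Section 2 collects the algebraic tools, and Sect. 3 states and reformulates the problem. The two reductions are developed in Sects. 4 and 5. Section 6 gives the algorithm for many followers, and Sect. 7 the lower bound. Section 8 discusses convex followers, efficient sets and resource allocation. Small examples follow in Sect. 9.

## 2 Some basic tools of real algebraic geometry

Time is measured in bit operations, and all constants in $O(\cdot)$ are absolute. A real algebraic number is given by an integer polynomial and an isolating interval. An *algebraic point* has coordinates given as rational functions of one such number.

The *cells* of a finite family of polynomials are the connected components of the sets on which all its members have prescribed signs. A first-order formula over $\mathbb R$, whose atoms are sign conditions on integer polynomials, is called *short* if it has at most 30 quantifiers, each binding one scalar variable. A family or formula has *size* $\Sigma\ge2$ if $\Sigma$ bounds the number of polynomials and connectives, the degrees, and the bit lengths of the coefficients.

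**Proposition 1** *For short formulas of size $\Sigma$ with $\ell\ge1$ free variables, each of the following can be done in time $\Sigma^{O(\ell)}$.*

1. *Given one formula, compute a family of size $\Sigma^{O(1)}$ such that the set defined by the formula is a union of its cells.*
2. *Given at most $\Sigma$ formulas, list all vectors of truth values that occur, each with an algebraic point where it occurs.*
3. *Given one formula, compute the projection of the set it defines on a coordinate axis, as a union of points and intervals with algebraic endpoints.*

*Moreover, a formula can be evaluated at an algebraic point in time polynomial in $\Sigma^\ell$ and the length of that point.*

*Proof* These are standard consequences of [4, 20]. Substituting an algebraic point gives a sentence in at most 31 variables, which is decidable in polynomial time. This proves the last assertion.

For (1), pass to prenex form and apply the cylindrical projection operator to the innermost variable. It produces a family of polynomially larger size. Over each cell of the new family, the cylinder splits into connected graphs and bands on which the old polynomials have constant signs [4, Theorem 5.16]. Hence either quantifier turns a union of cells into a union of cells. Repeat this at most 30 times.

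For (2), unite the families given by (1). An algebraic point in every cell can be computed in time $\Sigma^{O(\ell)}$ [4, Chap. 13]. Evaluate all formulas at these points.

Part (3) is quantifier elimination with one free variable, one block of fewer than $\ell$ variables, and at most 30 blocks of one variable. For a bounded number of blocks, its exponent is proportional to the product of the block sizes [20, Theorem 1.2]. □

## 3 Bilevel programming with few quadratic constraints

We consider the optimistic problem

$$
\begin{array}{ll}
\inf & \sum_{j=1}^N F_j(u,x^j,y^j)\\[2pt]
\text{s.t.} & u\in U\subset\mathbb R^m,\quad g_{1j}(u,x^j,y^j)\le0,\\[2pt]
& y^j \text{ solves } \ \min\{d_j(u,y)\mid g_{2j}(u,y)\le0\},\qquad j=1,\dots,N,
\end{array}\tag{P}
$$

with $m\ge1$. The leader chooses $u$ and the vectors $x^j$, and the followers observe only $u$. The dimensions of $x^j$ and $y^j$ are arbitrary. Our assumptions are as follows.

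**(A1)** All functions are polynomials with rational coefficients, of degree at most two in $(x^j,y^j)$. The set $U$ is given by any number of polynomial inequalities.

**(A2)** For a given integer $\rho$, the system $g_{1j}\le0$ includes $\|u\|^2+\|x^j\|^2\le\rho^2$, and $g_{2j}\le0$ includes $\|y^j\|^2\le\rho^2$.

**(A3)** For each $j$, the two systems together consist of at most $k$ inequalities and any number of equations that are affine in $(x^j,y^j)$.

The input length $L$ refers to lists of monomials, with coefficients in binary and exponents in unary. The affine equations of a system can be replaced by one quadratic inequality, namely that the sum of their squares is at most zero. We do so without further mention.

The general bilevel problem of [22], with quadratic data, is the case $N=1$ in which the leader's constraints include $C(x)=u$. Sign constraints count towards $k$. Some such restriction is necessary, since quadratic minimization over a simplex is already NP-hard.

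With $\min\emptyset=+\infty$, define

$$
\begin{aligned}
\theta_j(u)&=\min\{d_j(u,y)\mid g_{2j}(u,y)\le0\},\\
f_j(u,t)&=\min\{F_j(u,x,y)\mid g_{1j}(u,x,y)\le0,\ g_{2j}(u,y)\le0,\ d_j(u,y)\le t\},\\
\varphi_j(u)&=\min\{F_j(u,x,y)\mid g_{1j}(u,x,y)\le0,\ y\text{ is optimal for follower }j\text{ at }u\}.
\end{aligned}
$$

By (A2), every finite minimum is attained. Problem (P) amounts to minimizing $\sum_j\varphi_j$ over $U$. We call $u\in U$ *feasible* if this sum is finite. The next statement is the reformulation of [22, Proposition 9], except that the leader's constraints do not enter our $\theta_j$.

**Proposition 2** *For real $s$, we have $\varphi_j(u)\le s$ if and only if*

$$
\exists t\ \big[\,f_j(u,t)\le s\ \wedge\ \forall t'\,(\theta_j(u)\le t'\Rightarrow t\le t')\,\big].\tag{1}
$$

*Proof* The second condition says that $t\le\theta_j(u)$. If $\varphi_j(u)\le s$, take $t=\theta_j(u)$. Conversely, a pair attaining $f_j(u,t)$ satisfies $d_j(u,y)\le t\le\theta_j(u)$, so its component $y$ is an optimal response. □

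## 4 Elimination of the quadratic variables

Each of the conditions $\theta_j(u)\le t$ and $f_j(u,t)\le s$ says that a system of $O(k)$ quadratic inequalities is solvable. We now express such a condition by a short formula.

**Proposition 3** *Let $q_1,\dots,q_k$ be rational polynomials in $(v,z)\in\mathbb R^\ell\times\mathbb R^n$, of degree at most two in $z$ and of total length $L$. Suppose that $\{z\mid q_i(v,z)\le1\ \forall i\}$ is bounded for every $v$. In time $L^{O(k(\ell+1))}$ one can compute a family $\mathcal H\subset\mathbb Z[v,\delta,\eta,T]$ of size $L^{O(k)}$ such that, for every $v$,*

$$
\exists z\ \bigwedge_i q_i(v,z)\le0
\quad\Longleftrightarrow\quad
\forall\delta>0\ \exists\eta\ \exists T\ \bigvee_{h\in\mathcal H}h(v,\delta,\eta,T)>0 .\tag{2}
$$

*Proof* Clear denominators, and add to each $q_i$ the square of a new variable. Keeping the notation $q_i,z,n$, we must decide whether the equations $q_i=0$ have a solution. The set $\{z\mid\sum q_i^2\le1\}$ is compact, so they have one exactly when $\inf_z\sum q_i^2=0$.

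*Step 1: from $n$ variables to $2k+2$.* Write $q_i=z^TA_iz+2b_i^Tz+c_i$ with $A_i$ symmetric, and let $J=\operatorname{diag}(1,\dots,n)$. For $\tau\in\mathbb R$ and $\lambda=(\lambda_0,\dots,\lambda_k)$ put

$$
H=\lambda_0I+\sum_{i=1}^k\lambda_i(A_i+\tau J^i),\qquad b=\sum_{i=1}^k\lambda_ib_i .
$$

Fix $v$. We claim that, for all but finitely many $\tau$,

$$
\operatorname{rank}H\ge n-k\quad\text{for every }\lambda\ne0.\tag{3}
$$

Consider the set of $\zeta\in\mathbb C$ for which $\lambda_0I+\sum\lambda_i(\zeta A_i+J^i)$ has rank below $n-k$ for some complex $\lambda\neq0$. It is the projection of an algebraic subset of $\mathbb P^k\times\mathbb C$, hence algebraic. It does not contain $0$, because a nonzero polynomial of degree at most $k$ vanishes at no more than $k$ of the numbers $1,\dots,n$. It is therefore finite. Taking $\zeta=1/\tau$ and rescaling $\lambda_0$ proves the claim.

Suppose that $z^0$ solves the equations and that $\tau$ satisfies (3). Let $z^\tau$ minimize $\|z\|^2$ subject to

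$$
q_i(v,z)+\tau z^TJ^iz=\tau(z^0)^TJ^iz^0,\qquad i=1,\dots,k.
$$

Since $z^0$ is feasible here, $\|z^\tau\|\le\|z^0\|$. Hence $q_i(v,z^\tau)\to0$ as $\tau\to0$. By the Fritz John condition, $Hz^\tau+b=0$ for some $\lambda\ne0$. The symmetric matrix $H$ has a nonsingular principal submatrix $H_{BB}$ with $|B|=\operatorname{rank}H\ge n-k$.

For any index set $B$ with $|B|\ge n-k$, let $w$ collect $\tau$, $\lambda$ and the coordinates of $z$ outside $B$. Solving the rows $B$ of $Hz+b=0$ by Cramer's rule gives $z=Z_B(v,w)/\Delta_B(v,w)$, where $\Delta_B=\det H_{BB}$ and $Z_B$ is polynomial. Define the polynomial

$$
G_B(v,\delta,w)=\delta\Delta_B^4-\sum_{i=1}^k\big(\Delta_B^2\,q_i(v,Z_B/\Delta_B)\big)^2 .
$$

It is positive exactly when $\Delta_B\ne0$ and $\sum q_i(v,Z_B/\Delta_B)^2<\delta$. Consequently, the equations are solvable if and only if

$$
\forall\delta>0\ \ \exists B\ \ \exists w\quad G_B(v,\delta,w)>0.\tag{4}
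$$

There are at most $(n+1)^k$ sets $B$, and $w$ has $r\le2k+2$ coordinates.

*Step 2: from $r$ variables to two.* Fix $G=G_B$, and let $e$ be the least even integer exceeding its degree in $w$ (take $e=2$ if $G=0$). Consider the equations

$$
w_i^{e-1}=\eta\,\frac{\partial G}{\partial w_i},\qquad i=1,\dots,r.\tag{5}
$$

The right-hand sides have degree at most $e-2$ in $w$. For every value of $(v,\delta,\eta)$, these equations therefore form a Gröbner basis. The monomials with all exponents at most $e-2$ are a basis of the quotient algebra, which has dimension $D=(e-1)^r$. In this basis, the matrix $M_i$ of multiplication by $w_i$ has entries in $\mathbb Z[v,\delta,\eta]$.

For $\nu=1,\dots,rD$ set $Y=\operatorname{adj}\big(TI-\sum_i\nu^{i-1}M_i\big)$ and

$$
S_0=\operatorname{tr}Y,\qquad S_i=\operatorname{tr}(M_iY),\qquad
h_{B,\nu}=S_0^{\,e}\,G\big(v,\delta,S_1/S_0,\dots,S_r/S_0\big).
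$$

Then $h_{B,\nu}$ is a polynomial divisible by $S_0$. If it is positive, then $S_0\neq0$, and $G(v,\delta,\cdot)$ takes a positive value because $e$ is even.

Conversely, suppose that $G(v,\delta,\cdot)$ takes a positive value. For large $\eta>0$ so does $\eta G-\frac1e\sum w_i^e$, which tends to $-\infty$ at infinity. A maximizer $w^*$ of this function solves (5) and satisfies $G(v,\delta,w^*)>0$.

System (5) has at most $D$ complex solutions. For each solution $w\ne w^*$, the form $a(w)=\sum\nu^{i-1}w_i$ agrees with $a(w^*)$ for at most $r-1$ values of $\nu$. Choose $\nu$ avoiding all these values. Let $\mu_w$ be the multiplicity of the solution $w$. Stickelberger's trace formula [4, Chap. 4] gives

$$
\frac{S_i}{S_0}=\frac{\sum_w\mu_w\,w_i/(T-a(w))}{\sum_w\mu_w/(T-a(w))}\ \longrightarrow\ w_i^*
\qquad\text{as } T\to a(w^*).
$$

Thus $h_{B,\nu}>0$ for real $T\ne a(w^*)$ close to $a(w^*)$. In view of (4), the family $\mathcal H=\{h_{B,\nu}\}$ satisfies (2).

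*Step 3: sizes.* Each $G_B$ has degree and bit length $L^{O(1)}$, and can be expanded in time $L^{O(\ell+k)}$. To obtain the $M_i$, tabulate the normal forms of the $L^{O(k)}$ monomials of degree at most $re$, in order of increasing degree. Each use of (5) lowers the degree in $w$, so the entries have degree and bit length $L^{O(1)}$. The remaining determinants have order at most $D=L^{O(k)}$. Hence the $h_{B,\nu}$ have degree and bit length $L^{O(k)}$. They involve $\ell+3$ variables, and can be computed by interpolation within the stated time. □

Substituting (2) twice into (1) gives a formula $E_j(u,s)$ for the inequality $\varphi_j(u)\le s$, with eight quantifiers. The graph of $\varphi_j$, where it is finite, is defined by

$$
\Gamma_j(u,s):\qquad E_j(u,s)\ \wedge\ \forall s'\,\big(E_j(u,s')\Rightarrow s\le s'\big),\tag{6}
$$

which has 17 quantifiers. Both formulas have size $L^{O(k)}$ and are computed in time $L^{O(km)}$.

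**Theorem 1** *Assume* (A1)–(A3) *and $N=1$. In time $L^{O(km)}$ one can decide whether* (P) *is feasible, compute its optimal value as an algebraic number, and decide whether this value is attained. If it is, an optimal $u$ can be computed as an algebraic point in time $L^{O(km^2)}$.*

*Proof* By Proposition 1(3), compute $\{s\mid\exists u\in U\ E_1(u,s)\}$. This set is empty if (P) is infeasible. Otherwise it is a half-line whose endpoint $s^*$ is the optimal value, and it contains $s^*$ exactly when the value is attained. The optimal $u$ are then defined by the short formula $u\in U\wedge\exists s\,(s=s^*\wedge E_1(u,s))$, of size $L^{O(km)}$. Apply Proposition 1(2) to it. □

## 5 Rational approximation

For large $N$ this argument breaks down, because adding algebraic functions can multiply their degrees. Adding rational functions only adds their degrees. We therefore approximate a root of a polynomial by a rational function of the coefficients. The error bound must remain valid when roots collide and when the leading coefficient is arbitrarily small.

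In Sects. 5.1 and 5.2, $P$ is a real polynomial of degree at most $D$ whose coefficients have largest absolute value $1$, and $t\in[-1,1]$ is a root of $P$. We fix a rational $\omega$ with $0<\omega\le1/(10D)$ and put

$$
p_i=P^{(i)}/i!,\qquad \mu=\omega^{D+1}2^{-D-5}.
$$

### 5.1 Separating the roots

By Thom's lemma [4], real roots are distinguished by the signs of the derivatives. We need a quantitative version that includes complex roots.

**Lemma 1** *If $z$ is a complex root of $P$ with $\omega\le|z-t|\le5$, then for some $i\in\{1,\dots,D\}$*

$$
|p_i(z)-p_i(t)|\ \ge\ \max\{|p_i(t)|/(4D),\ 6\mu\}.
$$

*Proof* Let $h=z-t$, $\alpha_l=p_l(t)h^l$ and $\beta_l=p_l(z)h^l$. Choose $l$ maximizing $|\alpha_l|(2D)^l$. Then $\alpha_l\neq0$ and $l\ge1$. With $i=l-1$, Taylor's formula gives

$$
\beta_i-\alpha_i=l\alpha_l+\sum_{\nu=1}^{D-l}\binom{l+\nu}{l-1}\alpha_{l+\nu}.
$$

Here $\binom{l+\nu}{l-1}=\frac{l}{\nu+1}\binom{l+\nu}{\nu}\le\frac l2D^\nu$ and $|\alpha_{l+\nu}|\le|\alpha_l|(2D)^{-\nu}$. The sum thus has modulus at most $l|\alpha_l|/2$, and

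$$
|\beta_i-\alpha_i|\ \ge\ |\alpha_l|/2\ \ge\ |\alpha_i|/(4D).
$$

Since $\alpha_0=\beta_0=0$, this forces $i\ge1$. Dividing by $|h|^i$ gives the first bound, and also $|p_i(z)-p_i(t)|\ge|p_l(t)|\,\omega/2$.

As $\omega\le2D|h|\le1/\omega$, the choice of $l$ implies $|p_l(t)|\ge\omega^D\max_\nu|p_\nu(t)|$. Expanding $P(X)=\sum p_\nu(t)(X-t)^\nu$ shows that $1\le2^{D+1}\max_\nu|p_\nu(t)|$. Hence $|p_i(z)-p_i(t)|\ge\omega^{D+1}2^{-D-2}\ge6\mu$. □

The lemma shows that a relative precision of order $1/D$ in the derivatives suffices to recognize $t$. Let $\kappa=1+1/(12D)$, and cover $[-2^{D+1},2^{D+1}]$ by the intervals

$$
[-\mu,\mu],\qquad \pm[\mu\kappa^\nu,\mu\kappa^{\nu+1}],\quad\nu=0,1,\dots
$$

This takes a collection $\mathcal I$ of only $O(D^2\log(1/\omega))$ intervals.

Since $|p_i(t)|\le2^{D+1}$, we may choose $I_i\in\mathcal I$ containing $p_i(t)$. Let $c_i$ be its midpoint and $r_i$ its half-length. Then $r_i\le\max\{\mu,|p_i(t)|/(24D)\}$. Define

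$$
X_0(z)=z,\qquad X_i(z)=(p_i(z)-c_i)/r_i\quad(i=1,\dots,D).
$$

We have

$$
\max_i|X_i(t)|\le1,\qquad \max_i|X_i(z)|>4\ \text{ for every root }z\text{ with }|z-t|\ge\omega.\tag{7}
$$

Indeed, if $|z|>4$, use $X_0$. Otherwise $|z-t|\le5$, and Lemma 1 gives an $i$ with $|X_i(z)-X_i(t)|\ge6$.

### 5.2 A trace formula

Let $A$ be a positive integer. Call a rational radius $\varrho\in[2,4]$ *free* if $\big||X_i(z)|-\varrho\big|\ge1/A$ for all $i$ and all roots $z$ of $P$. Put $B=\lceil\log_2(100D/\omega)\rceil$, $K=4AB+1$ and

$$
\Omega(z)=\prod_{i=0}^D\Big(1+\big(X_i(z)/\varrho\big)^K\Big).
$$

The reciprocal of each factor is a rational filter for a disc, of the kind used in eigenvalue computations [1].

**Proposition 4** *Let $\varrho$ be free, and let $C$ be the companion matrix of $P$. Then*

$$
R=\frac{\operatorname{tr}\big(C\operatorname{adj}\Omega(C)\big)}{\operatorname{tr}\big(\operatorname{adj}\Omega(C)\big)}\tag{8}
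$$

*has a nonzero denominator, and $|R-t|\le2\omega$.*

*Proof* Let $\sigma=2^{-B}\le\omega/(100D)$. For a root $z$ write $\xi_i=|X_i(z)|/\varrho$. Since $\varrho$ is free, each factor of $\Omega(z)$ is of one of two kinds.

- If $\xi_i\le1-1/(4A)$, then $\xi_i^K\le\sigma$. Any product of such factors lies within $(1+\sigma)^{D+1}-1<0.01$ of $1$.
- If $\xi_i\ge1+1/(4A)$, then $\xi_i^K\ge\xi_i/\sigma$. Such a factor has modulus at least $\xi_i/(2\sigma)>1$.

Call $z$ *inner* if all its factors are of the first kind. By (7), $t$ is inner, and every inner root satisfies $|z-t|<\omega$. For inner roots we also have $|1/\Omega(z)-1|\le0.02$.

For any other root, $\xi=\max_i\xi_i$ is at least $\max\{1,|z|/4\}$, and $|\Omega(z)|\ge\xi/(3\sigma)$. Since $|z-t|\le5\xi$, it follows that

$$
|1/\Omega(z)|\le3\sigma,\qquad |(z-t)/\Omega(z)|\le15\sigma.
$$

Count roots with multiplicity, and let $\iota\ge1$ be the number of inner ones. Then

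$$
\Big|\sum_z\frac1{\Omega(z)}\Big|\ge0.98\,\iota-3D\sigma\ge0.9\,\iota,\qquad
\Big|\sum_z\frac{z-t}{\Omega(z)}\Big|\le1.02\,\iota\omega+15D\sigma\le1.2\,\iota\omega .
$$

The eigenvalues of $C$ are the roots of $P$. Hence $\Omega(C)$ is invertible, the denominator of (8) is $\det\Omega(C)$ times the first sum, and $R-t$ is the second sum divided by the first. □

### 5.3 Simultaneous approximation

There are exponentially many choices of $(I_1,\dots,I_D)$. Few of them occur when the polynomial depends on only $m$ parameters.

**Proposition 5** *Let $\psi_1,\dots,\psi_N$ be functions from subsets of $\mathbb R^m$ to $[-1,1]$ whose graphs are defined by short formulas of size $\Sigma$, with at most 29 quantifiers. Let $b$ be a positive integer. In time $(N\Sigma b)^{O(m)}$ one can compute a list of tuples $(R_1,\dots,R_N)$ of rational functions, of degree and bit length $(N\Sigma b)^{O(1)}$, with the following property. For each $u$ in the common domain of the $\psi_j$, some tuple has nonzero denominators at $u$ and satisfies*

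$$
|R_j(u)-\psi_j(u)|\le2^{-b},\qquad j=1,\dots,N.
$$

*Proof* By Proposition 1(1), the graph of $\psi_j$ is a union of cells of a family $\mathcal Q_j\subset\mathbb Z[u,s]$. Let $D=\Sigma^{O(1)}$ bound the degrees, and set $\omega=2^{-b}/(10D)$.

For each $u$ in the domain of $\psi_j$, some $Q=\sum_i a_i(u)s^i\in\mathcal Q_j$ vanishes at $(u,\psi_j(u))$ while $Q(u,\cdot)\not\equiv0$. Otherwise all signs would be constant on a vertical segment through that point, and the segment would lie in the graph. Let $d$ be the degree of $Q(u,\cdot)$, and let $a_l(u)$ be a coefficient of largest absolute value. The preceding constructions apply to $P=Q(u,\cdot)/a_l(u)$ and $t=\psi_j(u)$. We call the resulting tuple $(Q,d,l,I_1,\dots,I_D)$ a *description* of $\psi_j$ at $u$.

Which tuples are descriptions at $u$ is determined by the truth values of the conditions

$$
a_i(u)=0,\qquad a_i(u)^2\le a_l(u)^2,\qquad Q(u,\psi_j(u))=0,\qquad
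\frac{\partial_s^iQ(u,\psi_j(u))}{i!\,a_l(u)}\in I,
$$

taken over all $j$, $Q\in\mathcal Q_j$, $i$, $l$ and $I\in\mathcal I$. A condition counts as false where it is undefined. These are $(N\Sigma b)^{O(1)}$ short formulas of size $(N\Sigma b)^{O(1)}$. List their truth vectors by Proposition 1(2). For each vector that provides descriptions of all the $\psi_j$, select one description of each.

Let $A=ND(D+1)+1$, and consider the radii $\varrho_\nu=2+(2\nu-1)/A$ for $\nu=1,\dots,A$. Their open neighbourhoods of radius $1/A$ are disjoint. At a given $u$, the $N$ polynomials produce fewer than $A$ numbers $|X_i(z)|$. Hence one radius is free for all of them.

For every selection of descriptions and every radius, form the $N$ expressions (8), truncating each $Q$ at its degree $d$. Multiply numerator and denominator by a common power of $a_da_l$ to make them polynomials in $u$. Proposition 4 gives the required approximation. The orders of the matrices, the exponent $K$ and the bit lengths of all constants are $(N\Sigma b)^{O(1)}$. So are the degrees and bit lengths of the results. Expanding them in $m$ variables takes time $(N\Sigma b)^{O(m)}$. □

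## 6 Solution method for many followers

### 6.1 Algorithm and complexity

Let $\varepsilon=2^{-b}$ with $b$ a positive integer.

**Basic algorithm for (P)**

*Step 0.* Compute the formulas (6). Compute also an integer $\Lambda\ge1$, of bit length $L^{O(1)}$, that bounds every $|F_j|$ on the balls in (A2).

*Step 1.* Apply Proposition 5 to the functions $\varphi_j/\Lambda$. After rescaling, this gives a list $\mathcal R$ of tuples approximating the $\varphi_j$ within $\varepsilon/(4N)$. For $R\in\mathcal R$, let $U_R$ be the set of feasible $u$ at which all $R_j$ have nonzero denominators and $|R_j(u)-\varphi_j(u)|\le\varepsilon/(4N)$.

*Step 2.* Call a rational $\gamma$ *reachable* if $\sum_jR_j(u)\le\gamma$ for some $R\in\mathcal R$ and $u\in U_R$. Set $\gamma^\pm=\pm(N\Lambda+1)$. If $\gamma^+$ is not reachable, stop: (P) is infeasible.

*Step 3.* Bisect $[\gamma^-,\gamma^+]$, keeping the upper end reachable and the lower end unreachable, until its length is at most $\varepsilon/2$. Return a point $\bar u$ showing that $\gamma^+$ is reachable.

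**Theorem 2** *Assume* (A1)–(A3), *with $N$ arbitrary. In time $(L+\log(1/\varepsilon))^{O(km)}$ the algorithm either correctly reports infeasibility or returns a feasible algebraic point $\bar u$ with*

$$
\sum_{j=1}^N\varphi_j(\bar u)\le\inf(\mathrm P)+\varepsilon .
$$

*Proof* By Proposition 5, the sets $U_R$ cover the feasible set. On $U_R$, the sums $\sum R_j$ and $\sum\varphi_j$ differ by at most $\varepsilon/4$. Thus the initial $\gamma^+$ is reachable exactly when (P) is feasible, and the initial $\gamma^-$ is unreachable. At termination,

$$
\inf(\mathrm P)\ge\gamma^--\varepsilon/4,\qquad
\sum_j\varphi_j(\bar u)\le\gamma^++\varepsilon/4 .
$$

This proves the error bound.

Let $\Sigma'=(L+b)^{O(k)}$. The list $\mathcal R$ has $\Sigma'^{\,O(m)}$ members. For each of them, $u\in U_R$ is a conjunction of $N+1$ short formulas of size $\Sigma'$. Over a common denominator, $\sum R_j\le\gamma$ is one more such formula, since degrees and bit lengths grow only by a factor $O(N)$. Proposition 1(2) therefore decides reachability, and supplies a point, in time $\Sigma'^{\,O(m)}$. The number of bisections is polynomial in $L+b$. □

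### 6.2 Recovering the remaining variables

Fix $j$, and let $Z\subset\mathbb R^n$ be the compact set of pairs $(x^j,y^j)$ attaining $\varphi_j(\bar u)$.

**Proposition 6** *A rational point within distance $\varepsilon$ of $Z$ can be computed within the time bound of Theorem 2.*

*Proof* The set $Z$ meets a rational ball exactly when adding this ball to the leader's constraints leaves $\varphi_j(\bar u)$ unchanged. This is the short formula $\exists s\,(\Gamma_j\wedge E_j')$, where $E'_j$ belongs to the modified problem. We can therefore test it at $\bar u$.

Suppose that $\|z-a\|\le r$ for some $z\in Z$. Initially take $a=0$ and $r=2\rho$. Put $h=r/(4n)$. Either $\|z-a\|\le r/2$, or some coordinate satisfies $|z_i-a_i|\ge2h$. In the latter case, moving $a_i$ by $h$ towards $z_i$ lowers the squared distance by at least $3h^2$. So one of the $2n+1$ balls of radius $(1-1/(16n^2))r$, centred at $a$ or at $a\pm he^i$, meets $Z$. Find such a ball and repeat $O(n^2\log(2\rho/\varepsilon))$ times. All centres and radii have polynomial bit length. □

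*Remark 1* Suppose that the $x^j$ are absent and the leader's constraints involve only $u$. The pessimistic cost of follower $j$ is then the negative of the function $\varphi_j$ formed with $-F_j$. Its graph is again given by (6), up to a sign, so Theorems 1 and 2 hold for this pessimistic problem as well.

## 7 Optimality of the exponent

The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$. It implies the same for 3-colourability of graphs with $\nu$ vertices [13].

**Theorem 3** *Consider instances of* (P) *satisfying* (A1)–(A3), *with $N=1$, data quadratic in all variables, and optimal value $0$ or $-1$.*

1. *Deciding which value occurs is NP-hard for $k=24$ with $m$ unrestricted, and for $m=1$ with $k$ unrestricted.*
2. *Under ETH there is an absolute constant $c>0$ with the following property. For any fixed $k\ge24$ and $m\ge1$, if this decision can be made in time $O(L^a)$ with $a\ge1$, then $a\ge ckm$.*

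*Proof* Let a graph on $\{0,\dots,n-1\}$, $n\ge2$, and positive integers $h,m$ be given. The leader will propose a clique of size $hm$ by writing $h$ vertices as the base-$n$ digits of each $u_i$. The follower will look for an error.

A *position* is a pair $(i,p)$ with $1\le i\le m$ and $0\le p<h$. A *conflict* $(i,p,v;i',p',v')$ consists of two distinct positions and two equal or nonadjacent vertices $v,v'$. Number the conflicts $l=1,\dots,M$.

For a vector $w=(w_0,w_1,\dots)$ put $\pi(w)=\sum lw_l$. Call $w$ a *selector* if

$$
\sum w_l=1,\qquad\sum w_l^2=1,\qquad\sum lw_l^2=\pi(w),\qquad\sum l^2w_l^2=\pi(w)^2 .
$$

The last three equations give $\sum(l-\pi(w))^2w_l^2=0$. Together with the first, this shows that the selectors are exactly the standard unit vectors.

The follower chooses a selector $w\in\mathbb R^{M+1}$ and $2h$ selectors $w^1,\dots,w^{2h}\in\mathbb R^n$. The linear forms

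$$
V=\sum_{q=1}^{h}n^{q-1}\pi(w^q),\qquad V'=\sum_{q=1}^{h}n^{q-1}\pi(w^{h+q})
$$

range independently over $\{0,\dots,n^h-1\}$. The follower minimizes $w_0$ subject to

$$
0\le\sum_{l=1}^Mw_l\big(u_{i_l}-n^{p_l+1}V-n^{p_l}v_l\big)\le\sum_{l=1}^Mw_ln^{p_l}\tag{9}
$$

and the same two inequalities with $i'_l,p'_l,v'_l,V'$. The choice $w_0=1$ is always feasible. The leader minimizes $-w_0$ over $U=[0,n^h-\frac12]^m$. With two redundant balls, the number of inequalities is $6(2h+1)+4+2=12(h+1)$. The instance is constructed in time $(nhm)^{O(1)}$.

Suppose that there is no clique of size $hm$. For every $u\in U$, the digits of the numbers $\lfloor u_i\rfloor$ then contain a conflict $l$. The follower can take $w_l=1$ and $V=\lfloor u_{i_l}/n^{p_l+1}\rfloor$, and choose $V'$ likewise. The optimal value is $0$.

Suppose instead that there is such a clique. Write its vertices as the digits of $m$ integers, and add $\frac12$ to each integer to obtain $u$. If $w_l=1$ with $l\ge1$, then (9) forces $\lfloor u_{i_l}/n^{p_l}\rfloor=nV+v_l$, since $u_{i_l}$ is not an integer. So the digit in position $(i_l,p_l)$ is $v_l$. Similarly, the digit in position $(i'_l,p'_l)$ is $v'_l$. This contradicts the choice of the clique. Hence $w_0=1$, and the optimal value is $-1$.

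Taking $h=1$ or $m=1$ proves (1).

For (2), take $h=\lfloor k/12\rfloor-1\ge k/36$. By choosing $c\le1/36$ we may assume that $hm\ge2$. We use the usual grouping argument (cf. [10]). Split the $\nu$ vertices of a 3-colourability instance into $hm$ nearly equal groups. Form a graph whose vertices are the proper colourings of single groups, joining compatible colourings of different groups. It has $n\le hm\,3^{\lceil\nu/(hm)\rceil}$ vertices, and it has a clique of size $hm$ exactly when the instance is colourable. An $O(L^a)$ algorithm would thus decide colourability in time $2^{O(a\nu/(hm))}$, up to a polynomial factor. Under ETH, $a/(hm)$ is therefore bounded below by a positive absolute constant. □

## 8 Discussion

### 8.1 A case where the linking dimension is irrelevant

The follower in Theorem 3 is nonconvex. For a single convex follower satisfying Slater's condition, no bound on the coupling is needed.

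**Proposition 7** *Consider minimizing $F(x,y)$ subject to $g_1(x,y)\le0$ and to $y$ solving $\min\{d(x,y)\mid g_2(x,y)\le0\}$. Suppose that all functions are quadratic, that there are $k$ inequalities in total, and that $g_1\le0$ includes a ball in $(x,y)$. Suppose also that $d$ and $g_2$ are convex in $y$, and that the follower has a Slater point for every $x$ occurring in a solution of $g_1\le0$, $g_2\le0$. Then the optimal value can be computed in time $L^{O(k^2)}$.*

*Proof* Under these hypotheses, a feasible $y$ is optimal if and only if some $u=(u_0,u_1,\dots)$ in the unit simplex satisfies

$$
u_0\nabla_yd+\sum_iu_i\nabla_yg_{2,i}=0,\qquad\sum_iu_ig_{2,i}\ge0 .
$$

Indeed, Slater's condition excludes $u_0=0$. The equations are affine in $(x,y)$, and the inequality is quadratic. Apply Theorem 1 with the multipliers as linking variables, $(x,y)$ as the leader's vector, and a trivial follower. □

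### 8.2 Optimization over the efficient set

**Corollary 1** *Let $X\subset\mathbb R^n$ be given by $k$ quadratic inequalities, one of them a ball, and let $F,C_1,\dots,C_m$ be quadratic. The infimum of $F$ over the efficient points of $X$, for the minimization of $C_1,\dots,C_m$, can be computed exactly in time $L^{O((k+m)m)}$.*

*Proof* As in [22, Sect. 7.2], let the follower solve $\min\{\sum_iC_i(y)\mid y\in X,\ C(y)\le u\}$. Every solution is efficient, and every efficient $y$ is a solution for $u=C(y)$. Take $\rho$ large enough to bound $X$ and $C(X)$, and apply Theorem 1. □

### 8.3 Specialization to resource allocation

Proposition 5 also covers a bilevel convex program with arbitrarily many sign constraints and a nonseparable leader's cost:

$$
\begin{array}{l}
\inf F(u,y)\quad\text{s.t.}\quad g_1(u,y)\le0,\quad y\text{ solves}\\[2pt]
\min\big\{\sum_id_i(y_i)\ \big|\ \sum_ic_i(y_i)\le u,\ \ 0\le y_i\le\rho\big\}.
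\end{array}\tag{RA}
$$

Here $u\in\mathbb R^m$, and all functions are rational polynomials of any degree. The system $g_1\le0$ has any number of inequalities, including $\|u\|^2\le\rho^2$.

**Proposition 8** *Suppose that* (RA) *is feasible, and that on $[0,\rho]$ each $d_i$ is strictly convex and each component of $c_i$ is convex. Suppose that at every feasible $u$ the resource constraints hold strictly at some point of the box. In time $(L+\log(1/\varepsilon))^{O(m)}$ one can find $(u,y)$ such that $y$ is the exact response to $u$, $g_1(u,y)\le\varepsilon$ and $F(u,y)\le\inf(\mathrm{RA})+\varepsilon$. Each $y_i$ is returned as an algebraic number, and each coordinate of $u$ as a sum of algebraic numbers.*

*Proof* For prices $p\ge0$, let $y_i(p)$ be the unique minimizer of $d_i+\langle p,c_i\rangle$ on $[0,\rho]$. Its graph is defined with one quantifier. For slacks $r\ge0$ with $\langle p,r\rangle=0$, the vector $y(p)$ is the response to

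$$
u=r+\sum_ic_i(y_i(p)).
$$

By Slater's condition, every feasible pair arises in this way, with $\|r\|\le\Lambda$ for a computable $\Lambda$ of bit length $L^{O(1)}$.

As functions of $(r,y)$, both $F$ and $g_1$ have Lipschitz constants $2^{L^{O(1)}}$ on the unit neighbourhood of the relevant bounded set. Apply Proposition 5 to the $y_i/\rho$, with enough accuracy that substitution changes $F$ and $g_1$ by at most $\varepsilon/4$. For each tuple, the results $\tilde F,\tilde g_1$ are rational functions of $(p,r)\in\mathbb R^{2m}$, of polynomial degree and bit length.

Now bisect on $\tilde F$ as in Sect. 6.1. Use the points $(p,r)$ that satisfy the conditions above, at which the tuple has the prescribed accuracy, and at which $\tilde g_1\le\varepsilon/2$. Every feasible pair is represented among them. The estimate in the proof of Theorem 2 gives the bound on $F$, and the returned point satisfies $g_1\le3\varepsilon/4$. □

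## 9 Illustrative examples

These examples explain the form of the output in Theorems 1 and 2. Redundant balls are omitted.

*Example 1* The leader minimizes $-y$ over $0\le u\le2$, and the follower minimizes $(u^2-2)^2y$ subject to $y^2\le1$. Then $\varphi(\sqrt2)=-1$, while $\varphi(u)=1$ elsewhere. No rational decision is $\varepsilon$-optimal for $\varepsilon<2$. The decision must therefore be returned as an algebraic point.

*Example 2* The leader minimizes $2y-u$ over $0\le u\le1$, and the follower maximizes $y$ subject to $y^2=y$ and $y\le u$. Then $\varphi(u)=-u$ for $u<1$, and $\varphi(1)=1$. The follower's value is discontinuous, and the infimum $-1$ is not attained. The half-line computed in Theorem 1 is $(-1,+\infty)$.

*Example 3* Follower $j$ maximizes $y_j$ subject to $y_j^2\le a_j$, and the leader's cost is $\sum_jy_j$. The optimal value $\sum_j\sqrt{a_j}$ has degree $2^N$ when the $a_j$ are distinct primes. Thus the exact output of Theorem 1 cannot have polynomial length for unrestricted $N$.

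## 10 Conclusion

For bounded bilevel programs with quadratic data, fixing the number of linking variables and the number of inequalities per follower makes global optimization polynomial. This holds however large or nonconvex the followers are. The solution is exact for one follower. For many independent followers with additive costs, it is exactly feasible and accurate to any prescribed number of digits. Neither parameter can be released unless P = NP, and under ETH their product is the correct order of the exponent. The absolute constants in our bounds are large, and we have not implemented the algorithms. It remains open whether a branch-and-bound method in the space of [22] can attain comparable guarantees.
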